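# On Variable Selection for Predictive Regression with Unknown Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much evidence is needed to select a predictor whose persistence is unknown. There are $p<n$ regressors, including an intercept. Their first differences form an arbitrary causal linear process, which may respond to past regression errors. The answer depends on an observable function $\mathcal S$ of the hat matrix of the other regressors, which we call their Szegő degrees of freedom. With iid Gaussian innovations, the likelihood ratio statistic of an inactive predictor is at most $\mathcal S+O(p\log(p/\delta))$ with probability $1-\delta$, in every sample size. No method improves on this threshold: for any nonrandom controls with $p=o(n)$ and $\mathcal S\gg p\log p$, an active predictor whose statistic is at least $(1-o(1))\mathcal S$ can be asymptotically indistinguishable from an inactive one. Under a signal condition, a repeated adaptive LASSO tuned by $\mathcal S$ returns the oracle estimator. For fixed $p$, one deterministic tuning sequence works uniformly over all these processes, also for a class of non-Gaussian innovations that includes finite-variance Student laws.

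Key words: adaptive LASSO, cointegration, degrees of freedom, Stambaugh bias, variable selection

JEL code: C22, C52, C53

## 1 Introduction

Predictors of returns and of macroeconomic aggregates tend to move slowly, and they respond to past shocks to the variable being predicted. Together these features make least squares overfit (Stambaugh, 1999). A selection method must set its penalty above the amount of overfitting. That amount depends on dynamics that the researcher does not know.

Lee and Shi (2018) asked whether one tuning parameter can serve predictors of different persistence, so that they need not be classified in advance. They considered three categories: I(0), I(1) and cointegrated. Later work has enlarged the list. A researcher who is agnostic about persistence, however, has no reason to trust any list. This paper drops the categories and determines what doing so costs.

The cost can be read from the data. Regress a sinusoid of frequency $\omega$ on $q$ regressors, and let $m(\omega)$ be the unexplained fraction of its sum of squares. The arithmetic mean of $m$ over frequencies is $1-q/n$, the usual correction for degrees of freedom. Under unknown feedback its place is taken by the *geometric* mean, which we write as $e^{-\mathcal S/n}$. We prove three main results about $\mathcal S$.

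First, $\mathcal S$ bounds overfitting. With Gaussian innovations and $p<n$ regressors, the likelihood ratio statistic of an inactive predictor exceeds $\mathcal S+Cp\log(p/\delta)$ with probability at most $\delta$ (Theorem 3.1). All the predictors may be endogenous. There is no condition on mixing rates, eigenvalues or cointegration.

Second, $\mathcal S$ limits every method. Take any nonrandom controls with $p=o(n)$ and $\mathcal S\gg p\log p$. Any rule that guards uniformly against false selection has only trivial power against some active predictor whose statistic is at least $(1-o(1))\mathcal S$ (Theorem 2.3 and Corollary 3.3). The two bounds thus agree for each such design, including the leading constant.

Third, $\mathcal S$ tunes the LASSO. A repeated adaptive LASSO with a penalty computed from $\mathcal S$ returns the oracle estimator when the active coefficients are large enough (Theorem 3.5). The penalty adapts to the design: $\mathcal S$ is of order $p^2$ for polynomial trends, but $O_p(p\log p)$ for well-conditioned Gaussian mixed-root systems with $p\le n/18$. For fixed $p$, any sufficiently slowly diverging penalty works, and normality can be relaxed (Theorem 3.7).

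The theory has limits. It needs $p<n$ and an intercept, and it excludes explosive predictors. The sharp results need iid Gaussian errors. We do not evaluate the absolute constant $C$, and we claim no sharpness when $\mathcal S=O(p\log p)$.

**Literature Review** The published version of Lee and Shi's paper (Lee, Shi and Gao, 2022) shows that the adaptive LASSO of Zou (2006) may retain inactive cointegrated variables, and repairs it with a second round. Our procedure iterates their idea, in the manner of Bühlmann and Meier (2008) and with the sign constraint of Breiman (1995). Mei and Shi (2024), Gao, Lee, Mei and Shi (2024) and Chen, Liao, Mei and Shi (2026) allow $p>n$. They keep specified persistence classes and eigenvalue conditions. Instrument-based inference (Kostakis, Magdalinos and Stamatogiannis, 2015) also works within specified classes.

The closest work is Mikusheva and Sølvsten (2023). For feedback lasting finitely many periods, they express the OLS bias through off-diagonal traces of the residual projection, and they correct it. Those traces are the Fourier coefficients of $nm(\omega)$. We allow feedback of any length into every predictor, and show that part of its effect can then be impossible to correct.

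For general predictable regressors, the standard bounds involve a log-determinant of the Gram matrix relative to a reference matrix (Lai and Wei, 1982; Abbasi-Yadkori, Pál and Szepesvári, 2011). Choosing the reference requires knowledge of the model, as in Simchowitz et al. (2018). Khamaru et al. (2021) prove worst-case lower bounds for adaptive designs, and Chen, Qian, Rakhlin and Zhivotovskiy (2026) study scale-free bounds for them. Pötscher (2002) gives impossibility results for estimating persistence itself. We know of no earlier observable bound that depends only on spans of the regressors and is matched, design by design, by a lower bound for all procedures.

Section 2 introduces $\mathcal S$ and gives the lower bound in a model with one predictor. Section 3 treats the general model. Proofs are in the Appendix.

**Notation** $\|\cdot\|$ is the Euclidean or operator norm. $P_D$ projects on the columns of $D$, and $M_D=I-P_D$. We write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)d\omega$ and $e_\omega=(e^{i\omega t})_{t=1}^n$. $L$ is the lag operator. Symmetric matrices are ordered in the positive semidefinite sense. $C$ is an absolute constant that may change from line to line. Throughout, $\delta\in(0,1/2]$.

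## 2 Selection Theory with One Predictor

We begin with the decision whether to keep a single predictor $x$ in

$$y=D\gamma+\beta x+u. \tag{1}$$

The $n\times q$ matrix $D$ is nonrandom, has rank $q\le n-2$, and has the intercept as its first column. The entry $x_t$ is known at time $t-1$.

**Assumption 2.1** *The errors $u_t$, $t\in\mathbb Z$, are iid $N(0,\sigma^2)$, and $x_t=w_t+\sum_{l\ge1}\phi_lu_{t-l}$ with nonrandom $w_t$ and $\sum_l\phi_l^2<\infty$.*

All of $\gamma,\beta,\sigma,w,\phi$ are unknown. Let $p=q+1$ and let $\mathrm{RSS}$ be the residual sum of squares of (1). The likelihood ratio statistic, corrected for degrees of freedom, is

$$\mathrm{LR}=(n-p)\log\frac{\|M_Dy\|^2}{\mathrm{RSS}}=(n-p)\log\Big(1+\frac{t_\beta^2}{n-p}\Big),$$

where $t_\beta$ is the usual $t$-ratio.

### 2.1 Szegő degrees of freedom

For any real matrix $D$ with $n$ rows and rank $1\le q<n$, define

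$$m_D(\omega)=\frac{\|M_De_\omega\|^2}{n},\qquad \mathcal S(D)=-n\langle\log m_D\rangle. \tag{2}$$

The quantity $\mathcal S(D)$ depends only on the span of $D$, and it increases with that span.

**Proposition 2.1**

(a) *Over the predictors in Assumption 2.1,*
$$\inf_x E\|M_D(u-x)\|^2=\sigma^2ne^{-\mathcal S(D)/n},\qquad \sup_x\frac{(E\,x'M_Du)^2}{\sigma^2E\,x'M_Dx}=n-q-ne^{-\mathcal S(D)/n}.$$

(b) *Always $q\le\mathcal S(D)\le Cq^2$.*

(c) *If $D$ spans the polynomial trends of degree less than $q$, then $\mathcal S(D)\ge4q^2/(\pi e)$.*

**Remark 2.2** *Part (a) is Szegő's prediction formula with $m_D$ in the role of a spectral density, which explains the name. The second identity gives the exact worst case of the squared, standardized Stambaugh bias of the score.*

### 2.2 A limit for every selection rule

Proposition 2.1 concerns least squares. One might hope that bias correction, instruments or a better penalty would avoid the problem. The next theorem shows that they cannot remove more than a term of order $q\log q$.

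**Theorem 2.3** *Fix any $D$ in (1) and any $\ell$ with $0<\ell<\mathcal S(D)-2q\log(16q^2/\delta^4)$. There are two laws $\mathbb P_0,\mathbb P_1$ of $(y,x)$, each a mixture of models satisfying Assumption 2.1, with $\beta=0$ throughout $\mathbb P_0$ and $\beta=1$ throughout $\mathbb P_1$, such that:*

(a) *The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\delta$.*

(b) *If $q/n\to0$ and $\ell/q\to\infty$, then under $\mathbb P_1$ both $\mathrm{LR}$ and the signal strength $\beta^2\|M_Dx\|^2/\sigma^2$ are at least $(1-o_p(1))\ell$.*

**Remark 2.4** *The controls hide the frequencies at which $m_D$ is small. Yet whether a series is an innovation depends on all frequencies. Under $\mathbb P_0$ the innovation is $y$. Under $\mathbb P_1$ it is $y-x-D\gamma$, which has a smaller variance. With polynomial trends and $\sqrt n\ll q\ll n$, a true predictor whose partial $R^2$ tends to one can be indistinguishable from a useless one.*

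## 3 LASSO Theory with Unrestricted Persistence and Cointegration

We now let every predictor be random and endogenous. Consider

$$y_t=x_t'\theta^*+u_t,\quad t=1,\dots,n,\qquad\text{or}\qquad y=X\theta^*+u, \tag{3}$$

with $2\le p<n$. The first column of $X$ is the intercept, and $X$ has rank $p$ almost surely. The predictors satisfy

$$x_t-x_{t-1}=d_t+\sum_{l\ge1}\Phi_l\varepsilon_{t-l},\quad t=2,\dots,n,\qquad\sum_{l\ge1}\|\Phi_l\|^2<\infty. \tag{4}$$

Here $d_t$ and $\Phi_l$ are nonrandom and may depend on $n$. The innovation $\varepsilon_t$ has any finite dimension, and the initial values are arbitrary.

Model (4) contains stationary linear processes of any memory, including stationary autoregressions with roots arbitrarily close to one. It also contains unit roots, cointegration of any rank, fractional processes with stationary increments, and deterministic trends and breaks. Random controls independent of the innovations and errors are covered by conditioning.

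### 3.1 OLS theory

**Assumption 3.1** *In (4) the $\varepsilon_t$, $t\in\mathbb Z$, are iid $N(0,I)$, and $u_t=\sigma\varepsilon_{t1}$ with $\sigma>0$.*

Using the first coordinate is only a normalization. Let $X_{-j}$ be $X$ without column $j$, let $\mathrm{RSS}=\|M_Xy\|^2$, and set $\widehat{\mathcal S}=\min_{j\ge2}\mathcal S(X_{-j})$.

**Theorem 3.1** *There is an absolute constant $C_0$ such that, under (3), (4) and Assumption 3.1, with probability at least $1-\delta$,*

$$(n-p)\log\frac{u'u}{\mathrm{RSS}}\le\widehat{\mathcal S}+C_0\,p\log(p/\delta). \tag{5}$$

**Remark 3.2** *If $\theta_j^*=0$, then $\|M_{X_{-j}}y\|^2\le u'u$. So (5) bounds the LR statistics of all inactive predictors at once. Its right side is computed from the realized regressors, although they depend on $u$.*

Theorems 2.3 and 3.1 together identify the critical value.

**Corollary 3.3** *Let $X=[D,x]$ with $D$ nonrandom, $q/n\to0$ and $\mathcal S(D)/(q\log 2q)\to\infty$. Consider all models satisfying (4) and Assumption 3.1, and fix $\epsilon\in(0,1)$.*

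(a) *The rule that selects $x$ when $\mathrm{LR}>(1+\epsilon)\mathcal S(D)$ has false selection probability tending to zero, uniformly over the models with $\beta=0$.*

(b) *Take any rule whose false selection probability is at most $\alpha$ in all those models. There is a sequence of models with $\beta\ne0$ in which $\mathrm{LR}$ and $\beta^2\|M_Dx\|^2/\sigma^2$ exceed $(1-\epsilon)\mathcal S(D)$ with probability tending to one, while the rule selects $x$ with probability at most $\alpha+o(1)$.*

For conventional designs the bound is far below its worst case. The next result covers a Gaussian, well-conditioned version of the triangular system of Lee and Shi (2018), with growing dimension.

**Proposition 3.4** *Suppose that a nonsingular linear transformation takes the nonconstant predictors to $(z_t',s_t')'$, where $(z_t',\Delta s_t')'$ is a centered stationary Gaussian process. Suppose its spectral density has eigenvalues in $[1/K,K]$, with standard white noise normalized to have density $I$. If $n\ge18p$, then $\widehat{\mathcal S}\le\mathcal S(X)\le C_K\,p\log(p/\delta)$ with probability at least $1-\delta$, where $C_K$ depends only on $K$.*

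### 3.2 Adaptive LASSO

Let $A^*=\{j\ge2:\theta_j^*\ne0\}$ and $p^*=|A^*|$. The oracle estimator is OLS on the intercept and $A^*$. Put $V=X'X$, $v_j=(V^{-1})_{jj}^{1/2}$ and $\rho=\min_{j\in A^*}|\theta_j^*|/v_j$, with $\rho=\infty$ if $A^*$ is empty.

The *repeated adaptive LASSO* starts from $A=\{2,\dots,p\}$. It computes the OLS estimator $b$ on $\{1\}\cup A$ and solves the convex program

$$\min_\theta\ \|y-X\theta\|^2+\lambda\sum_{j\in A}\frac{|\theta_j|}{|b_j|}\quad\text{subject to }\theta_jb_j\ge0,\ j\in A, \tag{6}$$

over vectors supported on $\{1\}\cup A$. A slope with $b_j=0$ is set to zero. The procedure then replaces $A$ by the set of nonzero slopes and repeats. When $A$ no longer changes, it reports $b$. At most $p$ rounds are needed.

Theorem 3.1 suggests the tuning quantity

$$\hat\tau^2=\mathrm{RSS}\cdot\Big[\exp\Big\{\frac{\widehat{\mathcal S}+C_0p\log(p/\delta)}{n-p}\Big\}-1\Big].$$

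**Theorem 3.5** *Under the conditions of Theorem 3.1, with probability at least $1-\delta$ both of the following hold.*

(a) *The set $\{j\ge2:|\hat\theta_j^{ols}|>\hat\tau v_j\}$ is contained in $A^*$, and it contains every $j\ge2$ with $|\theta_j^*|>2\hat\tau v_j$.*

(b) *If $\rho\ge5p^*\hat\tau$, the repeated adaptive LASSO with $\lambda=4\hat\tau^2$ selects $A^*$ and equals the oracle estimator.*

**Remark 3.6** *In the setting of Corollary 3.3 with $\mathcal S(D)=o(n)$, part (a) detects signal strength $(4+\epsilon)\mathcal S(D)$, and no rule uniformly detects $(1-\epsilon)\mathcal S(D)$. The threshold is therefore exact for the observed statistic and determined within a factor of four for the signal strength. We do not claim that the factor $p^*$ in part (b) is necessary.*

### 3.3 Non-Gaussian innovations

**Assumption 3.2** *The coordinates $\varepsilon_{ti}$ in (4) are independent with mean zero and variance one. For some $\eta\in(0,1]$, each has a density $f$ with $\eta f_0\le f\le f_0/\eta$, where $f_0$ is the density of a location mixture of $N(0,\eta^2)$ laws. There is a filtration to which $(\varepsilon_t,u_t)$ is adapted, with $E(u_t|\mathcal F_{t-1})=0$ and $E(u_t^2|\mathcal F_{t-1})\le\sigma^2$.*

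The density condition holds whenever $\log f$ is Lipschitz, as one sees by taking $f_0=f*N(0,1)$. It thus covers standardized Student, Laplace and logistic innovations.

**Theorem 3.7** *Suppose (3), (4) and Assumption 3.2 hold.*

(a) *With probability at least $1-\delta$, $\|P_Xu\|^2\le C_\eta\sigma^2p\{p^2+\log(1/\delta)\}/\delta$, where $C_\eta$ depends only on $\eta$.*

(b) *Fix $p,\sigma,\eta$ and let $\lambda_n\to\infty$. Along every sequence of such models with $\rho/\sqrt{\lambda_n}\to\infty$ in probability, the repeated adaptive LASSO selects $A^*$ and equals the oracle estimator with probability tending to one.*

**Remark 3.8** *Part (b) extends to a fixed forecast horizon $h$. If the error is a sum of $h$ terms, each satisfying Assumption 3.2 for a shifted filtration, apply part (a) to each term and use the triangle inequality.*

For a fixed number of predictors, then, one tuning sequence does cope with every form of persistence in (4). As the number grows, the evidence required depends on the design. In the Gaussian model with nonrandom controls and $p=o(n)$, it is $\mathcal S$ to first order whenever $\mathcal S\gg p\log p$.

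## A Technical Appendix

We use two classical facts (Hoffman, 1962). Let $f\ge0$ be even, with $f$ and $\log f$ integrable.

- There is an outer function $o\in H^2$, with real coefficients and no zeros in the open disc, such that $|o|^2=f$ on the circle and $o(0)^2=\exp\langle\log f\rangle$. If $g\in H^2$ and $|g|\le|o|$ on the circle, then $g/o$ is analytic and bounded by one.
- Szegő's theorem: for bounded $f$, the infimum of $\langle|1-\phi|^2f\rangle$ over $\phi\in H^2$ with real coefficients and $\phi(0)=0$ is $\exp\langle\log f\rangle$.

A stationary process with spectral density $f$ has covariance matrix $T(f)=\langle fe_\omega e_\omega^*\rangle$. Hence

$$\operatorname{tr}\{M_DT(f)\}=n\langle m_Df\rangle,\qquad n\langle1-m_D\rangle=q. \tag{7}$$

In particular, $\{m_D\le1/2\}$ has normalized measure at most $2q/n$. For $\eta\le1/2$ and $x\in[0,1]$, convexity gives $\min\{-\log x,\log(1/\eta)\}\le2(1-x)\log(1/\eta)$. Therefore

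$$\mathcal S(D)\le2q\log(1/\eta)+n\langle\log^+(\eta/m_D)\rangle. \tag{8}$$

### A.1 Proofs in Section 2

**Proof.** [Proof of Proposition 2.1] Write $m=m_D$.

(a) By (7), $E\|M_D(u-x)\|^2=\sigma^2n\langle|1-\phi|^2m\rangle+\|M_Dw\|^2$. Szegő's theorem gives the first identity. Minimizing first over the scale of $x$ gives the second.

(b) The lower bound follows from $-\log m\ge1-m$. For the upper bound, let $\mu(\epsilon)$ be the normalized measure of $\{m\le\epsilon\}$, where $\epsilon\le1/2$, and put $a=n\mu(\epsilon)/(2q)\le1$. We claim that $a\le C\epsilon^{1/(2q)}$. Then (8) gives
$$\mathcal S(D)\le2q\log2+n\int_0^{1/2}\mu(\epsilon)\,\frac{d\epsilon}{\epsilon}\le Cq^2.$$

To prove the claim we use interpolating polynomials of the kind in Li and Liao (2021). Suppose $a>0$. Choose $\omega_0,\dots,\omega_q$ in $\{m\le\epsilon\}$ that cut this set cyclically into parts of equal measure, and let $z_j=e^{i\omega_j}$. The circular distance $\Delta_{jk}$ between $\omega_j$ and $\omega_k$ is at least $2\pi\mu(\epsilon)d_{jk}/(q+1)$, where $d_{jk}$ is the cyclic distance between the indices.

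Let $H=\max\{1,\lfloor n/(2q)\rfloor\}\ge n/(4q)$ and $h_{jk}=\min\{H,\lfloor\pi/\Delta_{jk}\rfloor\}$. Then $\pi ad_{jk}/(q+1)\le h_{jk}\Delta_{jk}\le\pi$, so that
$$|z_j^{h_{jk}}-z_k^{h_{jk}}|\ge2ad_{jk}/(q+1).$$
With $N=n-qH\ge n/(2q)$, define
$$g_j(z)=\frac1N\sum_{l=0}^{N-1}(z/z_j)^l\prod_{k\ne j}\frac{z^{h_{jk}}-z_k^{h_{jk}}}{z_j^{h_{jk}}-z_k^{h_{jk}}}.$$
This polynomial has degree less than $n$, and $g_j(z_k)=1\{j=k\}$. Since $\prod_{k\ne j}d_{jk}\ge q!/2^q$, its coefficient vector has norm at most $N^{-1/2}e(2e/a)^q$.

Some unit vector $c\in\mathbb C^{q+1}$ makes $v=\sum_jc_je_{\omega_j}$ orthogonal to $D$. Then $\|v\|=\|M_Dv\|\le\sqrt{(q+1)n\epsilon}$. Pairing $v$ with the coefficients of $g_j$ gives $|c_j|\le\|v\|N^{-1/2}e(2e/a)^q$. Some $|c_j|$ is at least $(q+1)^{-1/2}$. Hence $a^q\le C^q\sqrt\epsilon$, which is the claim.

(c) Taylor expansion around the middle of the sample gives $m(\omega)\le\{(n|\omega|/2)^q/q!\}^2\le(|\omega|/W)^{2q}$, where $W=2q/(en)$. Integrating over $|\omega|\le W$ gives $\mathcal S(D)\ge2qnW/\pi$. ■

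**Proof.** [Proof of Theorem 2.3] Drop the subscript $D$. Put $\eta=\delta^4/(16q^2)$, $a=\sqrt q/\delta$ and $\kappa=e^{-\ell/n}$.

*Step 1: the filter.* Let $f=\max\{1,\min(\eta/m,b)\}$ for $b\ge1$. As $b$ increases, $n\langle\log f\rangle$ rises continuously from zero to $n\langle\log^+(\eta/m)\rangle$. This limit exceeds $\ell$ by (8). Choose $b$ so that $n\langle\log f\rangle=\ell$.

Let $\psi$ be outer with $|\psi|^2=\kappa f$. Then $\psi(0)=1$, and both $\psi$ and $1/\psi$ are bounded and analytic. Let $\Psi$ be the $n\times n$ lower triangular Toeplitz matrix of $\psi$, so that $\Psi^{-1}$ is that of $1/\psi$. Define
$$R=\Psi\Psi'-\kappa I,\qquad R_0=T(\kappa f)-\Psi\Psi'.$$

When $u_t$ has variance one, $R_0$ is the covariance of the part of $(\psi(L)u_t)_{t=1}^n$ due to presample errors. So $R_0\ge0$.

When $u_t$ has variance $\kappa$, write $(\psi(L)^{-1}u_t)_{t=1}^n=\Psi^{-1}(u+\zeta)$, where $\zeta$ depends only on presample errors. This vector has covariance $T(1/f)\le I$. So $0\le\operatorname{Cov}(\zeta)\le R$.

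Finally, $mf\le\eta$ on $\{f>1\}$, and this set has measure at most $2q/n$. By (7),
$$\operatorname{tr}\{M(R+R_0)\}=\kappa n\langle m(f-1)\rangle\le2\kappa q\eta. \tag{9}$$

*Step 2: the two laws.* Observing $(y,x)$ is equivalent to observing $(\Psi y,\xi)$, where $\xi=x-(I-\Psi)y$.

For $\mathbb P_0$, take $\sigma^2=1$, $y=u$ and $x_t=\{1-\psi(L)\}u_t+w_t$. Draw $w\sim N(0,(1+a^2)R)$ independently of the errors. Then $\Psi y$ and $\xi$ are independent, with
$$\Psi y\sim N(0,\kappa I+R),\qquad \xi\sim N(0,R_0+(1+a^2)R). \tag{10}$$

For $\mathbb P_1$, take $\sigma^2=\kappa$. Independently of the errors and of each other, draw centered Gaussian vectors $\zeta_1,\zeta_2,\zeta_3$ with covariances $R-\operatorname{Cov}(\zeta)$, $R$ and $R_0$. Set
$$\mu=\zeta+\zeta_1,\qquad\xi=\mu+a\zeta_2+\zeta_3,\qquad D\gamma=-P(a\zeta_2+\zeta_3),$$
$$y=\Psi^{-1}(u+D\gamma+\xi),\qquad x=y-D\gamma-u.$$
Then (1) holds with $\beta=1$, and $x-(I-\Psi)y=\xi$. Moreover, $x_t$ equals $\{\psi(L)^{-1}-1\}u_t$ plus a function of $(\zeta_1,\zeta_2,\zeta_3)$. Conditionally on these three vectors, $\gamma$ is fixed and Assumption 2.1 holds.

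*Step 3: the distance.* Under $\mathbb P_1$, $\xi$ has the law in (10), and $\Psi y=u+P\mu+M\xi$. The vector $u\sim N(0,\kappa I)$ is independent of $(\mu,\xi)$. Shifting it by $v$ changes its law by at most $\|v\|/(2\sqrt\kappa)$ in total variation. By (9),
$$E\|M\mu\|^2\le E\|M\xi\|^2\le2(1+a^2)\kappa q\eta\le\kappa\delta^2/4.$$

We pass from $\mathbb P_1$ to (10) in three moves.

1. Deleting $M\xi$ from $\Psi y$ costs at most $\delta/4$.
2. Replace $\mu$ by a copy independent of $(u,\xi)$. Conditioning on $\mu+a\zeta_2$ multiplies the covariance of $P\mu$ by $a^2/(1+a^2)$. So the mutual information between $P\mu$ and $\xi$ is at most $(q/2)\log(1+a^{-2})\le\delta^2/2$. By Pinsker's inequality this move costs at most $\delta/2$.
3. Adding $M\mu$ for that copy costs at most $\delta/4$ and gives (10).

This proves (a).

*Step 4: the signal.* Under $\mathbb P_1$, $\Psi^{-1}(u+\mu)\sim N(0,I)$. Let $z=\Psi^{-1}(u+\mu)-u$. Its entry $z_t$ depends only on $\mu$ and earlier errors. With $N=n(1-\kappa)$, it follows that
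$$E\|z\|^2=N,\qquad E(u'z)^2=\kappa N,\qquad\operatorname{Cov}(z)\le4I.$$
Hence $\operatorname{Var}\|z\|^2\le8N$ and $E\|Pz\|^2\le4q$. Also $E\|Pu\|^2\le q$.

Now $x+D\gamma=z+\Psi^{-1}M(\xi-\mu)$. The last term is independent of $u$, and it has mean square at most one because $\|\Psi^{-1}\|\le\kappa^{-1/2}$. Since $N\ge\min(n,\ell)/2$, we have $N/q\to\infty$. Thus
$$\|Mx\|^2=N(1+o_p(1)),\qquad u'Mx=o_p(N).$$
The claim about signal strength follows from $N/\kappa\ge\ell$.

Next, $\mathrm{RSS}\le\|Mu\|^2\le n\kappa(1+o_p(1))$ and $\|My\|^2-\|Mu\|^2=N(1+o_p(1))$. Therefore
$$\|My\|^2/\mathrm{RSS}\ge1+(1-o_p(1))(\kappa^{-1}-1).$$
Concavity of the logarithm gives $\mathrm{LR}\ge(1-o_p(1))\ell$. ■

### A.2 Proofs in Section 3

The first lemma shows that, uniformly in $\theta$, the realized size of $X\theta$ controls the part of its variance that lies outside the realized span. The rotation argument is adapted from Kane (2017), who compares a polynomial in Gaussian variables with its gradient.

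**Lemma A.1** *Let $X$ be any $n\times p$ matrix with jointly Gaussian entries and rank $p$ almost surely. Let $M=M_{X_{-p}}$. Define the random symmetric matrix $\Omega$ by $\theta'\Omega\theta=\operatorname{tr}\{M\operatorname{Cov}(X\theta)\}$, the covariance being taken at fixed $\theta$. Then $\operatorname{tr}(V^{-1}\Omega)\le Cp^7/\delta^2$ with probability at least $1-\delta$.*

**Proof.** Let $G=X-EX$, let $\tilde G$ be an independent copy, and put
$$X(\varphi)=EX+G\cos\varphi+\tilde G\sin\varphi.$$
A dot denotes differentiation in $\varphi$. For each $\varphi$, the pair $(X(\varphi),\dot X(\varphi))$ has the law of $(X,\tilde G)$.

Let $r_j(\varphi)=X(\varphi)\theta^{(j)}(\varphi)$ be the residual of column $j$ on the preceding columns. With an independent $\xi\sim N(0,I_n)$, put $g(\varphi)=\xi'r_j(\varphi)$. By Cramer's rule, $g$ is almost surely a ratio of two nonzero polynomials in $e^{i\varphi}$, each of degree at most $4p$. Hence $|\dot g/g|\le\sum_l|e^{i\varphi}-z_l|^{-1}$, where the sum runs over at most $8p$ zeros and poles.

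For uniform $\varphi$ and any $z\in\mathbb C$, $P(|e^{i\varphi}-z|\le\epsilon)\le\epsilon$. So for $b>0$,
$$P(|\dot g|>b|g|)\le64p^2/b. \tag{11}$$
By rotation invariance, (11) also holds at $\varphi=0$, where we now work.

We have $\dot r_j=\tilde G\theta^{(j)}+X\dot\theta^{(j)}$, and $\dot\theta^{(j)}$ is supported on the first $j-1$ coordinates. Thus $\|\dot r_j\|\ge\|M\tilde G\theta^{(j)}\|$. Given $X$, the last vector is centered Gaussian with mean square $c_j=\theta^{(j)\prime}\Omega\theta^{(j)}$. By the Paley–Zygmund inequality, its squared norm is at least $c_j/2$ with probability at least $1/12$.

Given $(X,\tilde G)$, with probability at least $1/2$ we have both $|\dot g|\ge\|\dot r_j\|/4$ and $|g|\le2\|r_j\|$. With (11), this yields
$$P(c_j>128b^2\|r_j\|^2)\le1536p^2/b.$$
The vectors $\theta^{(j)}/\|r_j\|$ are $V$-orthonormal, so $\operatorname{tr}(V^{-1}\Omega)=\sum_jc_j/\|r_j\|^2$. Take $b=1536p^3/\delta$ and a union bound over $j$. ■

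For the probability bounds below, subtract from each nonconstant predictor its first observation. This changes neither the span of $X$ nor that of $X_{-j}$ for $j\ge2$. Stack $\varepsilon_1,\dots,\varepsilon_n$ in a vector $g$, and let $\Phi(z)=\sum_l\Phi_lz^l$. Then
$$X\theta=X^0\theta+K_\theta g, \tag{12}$$
where $X^0$ depends only on presample innovations. The nonrandom matrix $K_\theta$ is block Toeplitz and strictly lower triangular, with symbol $\theta'\Phi(z)/(1-z)$.

Put $F_\theta(\omega)=\|\theta'\Phi(e^{i\omega})\|^2/|1-e^{i\omega}|^2$. If $v$ is orthogonal to the intercept, summation by parts gives $\operatorname{Var}(v'X\theta)=\langle|v'e_\omega|^2F_\theta\rangle$. So for every fixed $D$ containing the intercept,
$$\operatorname{tr}\{M_D\operatorname{Cov}(X\theta)\}=n\langle m_DF_\theta\rangle. \tag{13}$$

**Lemma A.2** *For every $\theta$, every $B>0$ and every $D$ as in (2),*
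$$\log\det(I+K_\theta K_\theta'/B)\le\mathcal S(D)+n\langle m_DF_\theta\rangle/B.$$

**Proof.** The row function $v(z)=(1-z,\ B^{-1/2}\theta'\Phi(z))$ has entries in $H^2$. Let $o$ be outer with $|o|=\|v\|$ on the circle. Then $v/o$ is bounded and analytic with boundary norm one, so its triangular Toeplitz matrix is a contraction. If $O$ and $\Delta$ are the triangular Toeplitz matrices of $o$ and $1-z$, this says
$$\Delta(I+K_\theta K_\theta'/B)\Delta'\le OO'.$$
Take determinants and use $\langle\log|1-e^{i\omega}|\rangle=0$. The log-determinant in the lemma is then at most $n\langle\log(1+F_\theta/B)\rangle$. Since $m_D\le1$,
$$\log(1+F_\theta/B)\le-\log m_D+\log(1+m_DF_\theta/B)\le-\log m_D+m_DF_\theta/B.\qquad■$$

**Lemma A.3** *Let $X(g)$ be an $n\times p$ matrix affine in $g$, with $p\ge2$, and let $J=\det(X'X)^{1/2}$. For $a\ge2$, $\nu=N(h,\Sigma)$ and $\nu'=N(h,a\Sigma)$,*
$$(E_\nu J^a)^{1/a}\le(Cp)^pE_{\nu'}J.$$

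**Proof.** Write $g=h+(a\Sigma)^{1/2}z$. Then $z$ is $N(0,I)$ under $\nu'$ and $N(0,I/a)$ under $\nu$. By the Cauchy–Binet formula, $J^2=\sum_Tf_T(z)^2$, where the $f_T$ are the $p\times p$ minors. Each has degree at most $p$ and depends only on the projection $z_T$ of $z$ on a subspace of dimension $d\le p^2$.

Mehler's formula for the orthonormal Hermite polynomials (Janson, 1997) gives, for $0<r<1$,
$$\sum_\alpha r^{|\alpha|}H_\alpha(z_T)^2=(1-r^2)^{-d/2}\exp\{r\|z_T\|^2/(1+r)\}.$$
Take $r=(p^2+\|z_T\|^2)^{-1}$ and apply the Cauchy–Schwarz inequality to the Hermite expansion of $f_T$. We obtain
$$f_T(z)^2\le4(p^2+\|z_T\|^2)^pE_{\nu'}f_T^2.$$
Under $\nu$, the $L^{ap/2}$ norm of $\|z_T\|^2$ is at most $(d+ap)/a\le p^2$. Minkowski's inequality therefore gives $(E_\nu J^a)^{2/a}\le4(2p^2)^pE_{\nu'}J^2$.

Under $\nu'$, Gaussian hypercontractivity states that $\|f_T\|_{L^4}\le3^{p/2}\|f_T\|_{L^2}$. By Minkowski's inequality the same holds for $J$. Hölder's inequality then gives $\|J\|_{L^2}\le3^p\|J\|_{L^1}$. ■

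**Lemma A.4** *Under Assumption 3.1, for fixed $\theta$ and $s>0$, and conditionally on the presample innovations,*
$$P(\|u-X\theta\|^2\le e^{-s/n}\|u\|^2)\le e^{-s/2}.$$

**Proof.** Condition also on the innovation coordinates other than $u$. By (12), $u\mapsto u-X\theta$ is affine with a unit lower triangular linear part, so it preserves volume. The Gaussian law of $u$ is a mixture of uniform laws on centered balls. On a ball of radius $r$, the event implies $\|u-X\theta\|\le re^{-s/(2n)}$. This set has $e^{-s/2}$ times the volume of the ball. ■

**Proof.** [Proof of Theorem 3.1] We integrate over the coefficient vectors that overfit, in the spirit of the Kac–Rice method (Azaïs and Wschebor, 2009). Normalize $\sigma=1$. Fix $j\ge2$ and write $D=X_{-j}$ and $J=\det(V)^{1/2}$.

Let $\Lambda=Cp^7/\delta^2\ge1$, and let $\mathcal G$ be the event that
$$\delta\le\|u\|^2/n\le1/\delta,\qquad n\langle m_DF_\theta\rangle\le\Lambda\|X\theta\|^2\ \text{ for all }\theta.$$
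Apply Lemma A.1 with column $j$ placed last, and use (13). Together with Markov's inequality and $E(n/\|u\|^2)\le3$, this gives $P(\mathcal G^c)\le5\delta$.

For $s\ge0$ and $\ell\ge2$, consider the event
$$\mathcal H=\mathcal G\cap\{\mathcal S(D)\le s\}\cap\{\mathrm{RSS}\le e^{-\ell/n}\|u\|^2\}.$$
Put $B=2(\ell+1)\Lambda/\delta$, and define the nonrandom set
$$\Theta=\{\theta:\log\det(I+K_\theta K_\theta'/B)\le s+1\}.$$

*Step 1: on $\mathcal H$, many points of $\Theta$ overfit.* By continuity there are $c\in[0,1]$ and $\theta_0$ with $X\theta_0=cP_Xu$ and $\|u-X\theta_0\|^2=e^{-\ell/n}\|u\|^2$. Since $c^2\le2c-c^2$,
$$\|X\theta_0\|^2\le\|u\|^2-\|u-X\theta_0\|^2\le\ell\|u\|^2/n.$$
Consider the $\theta$ satisfying
$$\|X(\theta-\theta_0)\|^2\le e^{-\ell/n}\|u\|^2/n,\qquad(u-X\theta_0)'X(\theta-\theta_0)\ge0.$$
They fill at least half of an ellipsoid, so their volume is at least $(\delta e^{-\ell/n}/p)^{p/2}/J$. For each of them the event
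$$\mathcal E_\theta=\{\|u-X\theta\|^2\le e^{-(\ell-1)/n}\|u\|^2\}$$
occurs, and $\|X\theta\|^2\le2(\ell+1)/\delta=B/\Lambda$. On $\mathcal G$ the last bound implies $n\langle m_DF_\theta\rangle\le B$. So $\theta\in\Theta$ by Lemma A.2.

Let $P_0$ and $E_0$ condition on the presample innovations. Fubini's theorem gives
$$P_0(\mathcal H)\le(p/\delta)^{p/2}e^{\ell p/(2n)}\int_\Theta E_0\big[J\,1\{\|X\theta\|^2\le B\}\,1_{\mathcal E_\theta}\big]\,d\theta. \tag{14}$$

*Step 2: the integrand.* Apply Hölder's inequality with exponent $\ell$, and then Lemma A.4. The integrand is at most
$$Ce^{-\ell/2}\big(E_0[J^\ell e^{-\|X\theta\|^2/(2B)}]\big)^{1/\ell}. \tag{15}$$
Complete the square in (12):
$$\|g\|^2+\|X^0\theta+K_\theta g\|^2/B=(g-h)'\Sigma^{-1}(g-h)+r,\qquad\Sigma^{-1}=I+K_\theta'K_\theta/B.$$
Let $\nu=N(h,\Sigma)$ and $\nu'=N(h,\ell\Sigma)$. Let $E_0'$ denote expectation when $g\sim N(0,\ell I)$ and $X^0$ is unchanged. Then
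$$E_0[J^\ell e^{-\|X\theta\|^2/(2B)}]=(\det\Sigma)^{1/2}e^{-r/2}E_\nu J^\ell,$$
$$E_0'[Je^{-\|X\theta\|^2/(2\ell B)}]=(\det\Sigma)^{1/2}e^{-r/(2\ell)}E_{\nu'}J.$$
The $\ell$th root of the first line carries the same factor $e^{-r/(2\ell)}$ as the second, so no bound on $X^0$ is needed. On $\Theta$ we have $e^{-s-1}\le\det\Sigma\le1$. By Lemma A.3, (15) is at most
$$(Cp)^pe^{(s-\ell)/2}E_0'[Je^{-\|X\theta\|^2/(2\ell B)}].$$

*Step 3: integration.* For every matrix $X$,
$$\int_{\mathbb R^p}Je^{-\|X\theta\|^2/(2\ell B)}d\theta\le(2\pi\ell B)^{p/2}.$$
Substituting in (14) gives
$$P(\mathcal H)\le(p\ell/\delta)^{Cp}\exp\{s/2-(1-p/n)\ell/2\}. \tag{16}$$

By Proposition 2.1(b), only integers $s\le Cp^2$ are needed. For each of them choose $\ell$ by
$$(1-p/n)\ell=s+c_1p\log(p/\delta),\qquad c_1\ge1.$$
Since $n/(n-p)\le p+1$, we have $2\le\ell\le Cc_1(p/\delta)^3$. For a large absolute $c_1$, the bounds (16) then sum over $s$ to at most $\delta$.

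Take $s=\lceil\mathcal S(D)\rceil$. With probability at least $1-6\delta$,
$$(n-p)\log(u'u/\mathrm{RSS})\le\mathcal S(X_{-j})+1+c_1p\log(p/\delta).$$
Replace $\delta$ by $\delta/(6p)$ and take a union bound over $j$. ■

**Proof.** [Proof of Corollary 3.3] Proposition 2.1(b) forces $q\to\infty$. Take $\delta=1/q$. Part (a) follows from Theorem 3.1 and Remark 3.2.

For (b), apply Theorem 2.3 with $\ell=(1-\epsilon/2)\mathcal S(D)$. The stochastic part of $x$ in that construction has a positive definite covariance matrix, so the rank condition holds. The rule selects $x$ with $\mathbb P_1$-probability at most $\alpha+1/q$.

Let $a_n\to0$ be a positive bound on the $\mathbb P_1$-probability that either of the two stated inequalities fails. The mixture components in which this probability is at most $\sqrt{a_n}$ have total weight at least $1-\sqrt{a_n}$. One of them has selection probability at most $(\alpha+1/q)/(1-\sqrt{a_n})$. ■

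**Proof.** [Proof of Proposition 3.4] Because of the intercept we may take $s_0=0$. Let $\tilde X$ have rows $(z_t'/\sqrt n,\ s_t'/n)$. Markov's inequality gives $\|\tilde X\|\le b:=\sqrt{2Kp/\delta}$ with probability at least $1-\delta/2$.

Let $h=\lfloor n/3\rfloor\ge6p$. For complex $\zeta$ with $|\zeta|=1$, define
$$(U_\zeta v)_t=v_t-(1+\zeta)v_{t-h}+\zeta v_{t-2h},\qquad2h<t\le3h.$$
This operator has norm at most 4 and annihilates constants. It annihilates $e_\omega$ when $\zeta=e^{i\omega h}$.

In law, $(z_t',\Delta s_t')'$ is white noise of variance $I/K$ plus an independent process. Condition on that process and on the white noise up to time $2h$. Fix $\zeta$ and a complex unit vector $\theta$. The real or imaginary part of one of the two blocks of $\theta$ has norm at least $1/2$. The corresponding part of $U_\zeta\tilde X\theta$ is therefore Gaussian, with covariance at least
$$I_h/(4Kn)\qquad\text{or}\qquad W/(4Kn^2),\quad W=(\min(j,k))_{j,k\le h}.$$
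The $j$th largest eigenvalue of $W$ is at least $h^2/(\pi j)^2$. Bound the Gaussian density in all $h$ directions in the first case, and in the leading $6p$ directions in the second. In both cases,
$$P(\|U_\zeta\tilde X\theta\|\le2\epsilon)\le(C_Kp\epsilon)^{6p}.$$

A net of mesh $\epsilon/(8b)$ for $(\theta,\zeta)$ has at most $(Cb/\epsilon)^{2p}$ points. Take $\epsilon=c_K\delta/p^2$ with $c_K$ small. With probability at least $1-\delta$, we then have $\|\tilde X\|\le b$ and $\|U_\zeta\tilde X\theta\|\ge\epsilon\|\theta\|$ for all $\theta$ and $\zeta$.

On this event, let $r=e_\omega-c\mathbf 1-\tilde X\theta$ be the residual of $e_\omega$ on $X$. Applying $U_\zeta$ gives $\|\theta\|\le4\|r\|/\epsilon$, and hence $\|e_\omega-c\mathbf 1\|\le(1+4b/\epsilon)\|r\|$. So $m_X\ge\eta m_{\mathbf 1}$ with $\eta=(1+4b/\epsilon)^{-2}$. By (8), $\mathcal S(X)\le2p\log(1/\eta)+\mathcal S(\mathbf 1)$, and $\mathcal S(\mathbf 1)\le C$. ■

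**Lemma A.5** *If $\tau>0$, $\|P_Xu\|\le\tau$ and $\rho\ge5p^*\tau$, then the repeated adaptive LASSO with $\lambda=4\tau^2$ ends at $A^*$.*

**Proof.** Suppose the current set $A$ contains $A^*$, and let $\tilde\theta$ solve (6). We show that no active variable is removed, and that an inactive one is removed if any is present.

We have $\|X(b-\theta^*)\|\le\tau$, and $|\theta_j|\le v_j\|X\theta\|$ for every $\theta$. So for $j\in A^*$, $b_j$ has the sign of $\theta_j^*$ and $|b_j|\ge4p^*\tau v_j$. Let $w^*$ have entries $1/b_j$ on $A^*$ and zero elsewhere. Then
$$|w^{*\prime}\theta|\le\|X\theta\|/(4\tau)\quad\text{for all }\theta. \tag{17}$$

Put $e=\|X(\tilde\theta-b)\|$. Comparison with the feasible point $\theta^*$ gives
$$e^2\le\tau^2+\lambda w^{*\prime}(\theta^*-\tilde\theta)\le\tau^2+\tau(e+\tau).$$
Thus $e\le2\tau$, and $|\tilde\theta_j-\theta_j^*|\le3\tau v_j<|\theta_j^*|$ on $A^*$.

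Now suppose that $I=A\setminus A^*$ is nonempty and no variable is removed. Let $w$ have entries $1/b_j$ on $I$ and zero elsewhere. Work in the coordinates $\{1\}\cup A$, with Gram matrix $V_A$. The first-order condition is
$$\tilde\theta=b-2\tau^2V_A^{-1}(w+w^*).$$
With $a^2=w'V_A^{-1}w$, we have $1\le|I|=w'(b-\theta^*)\le a\tau$. By (17),
$$w'\tilde\theta\le a\tau-2\tau^2\{a^2-a/(4\tau)\}\le-a\tau/2<0.$$
This contradicts the sign constraints. ■

**Proof.** [Proof of Theorem 3.5] On the event (5), $\|P_Xu\|^2=u'u-\mathrm{RSS}\le\hat\tau^2$. Hence $|\hat\theta_j^{ols}-\theta_j^*|\le\hat\tau v_j$ for all $j$, which gives (a). Lemma A.5 gives (b). ■

**Proof.** [Proof of Theorem 3.7] Part (b) follows from part (a) and Lemma A.5. We prove (a) in three steps.

*Step 1: Lemma A.1 without normality.* Write $X=EX+\sum_k\varepsilon_kG_k$, where $k$ runs over dates and coordinates and the nonrandom matrices $G_k$ are square summable. Then $\operatorname{tr}(V^{-1}\Omega)=\sum_kc_k$, where $c_k=\operatorname{tr}(V^{-1}G_k'MG_k)\ge0$.

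Since $f\ge\eta f_0$, on an enlarged space we can write $\varepsilon_k=\eta b_kg_k+\xi_k$, independently over $k$. Here $b_k\in\{0,1\}$ indicates the component $\eta f_0$, and $g_k\sim N(0,1)$ is independent of $(b_k,\xi_k)$. Given all the $(b_k,\xi_k)$, the matrix $X$ is Gaussian. By Lemma A.1,
$$P\Big(\eta^2\sum_kb_kc_k>Cp^7/\delta_0^2\Big)\le\delta_0.$$

Given instead all the $\varepsilon_k$, the $c_k$ are fixed, and $b_k=1$ with probability $\eta f_0(\varepsilon_k)/f(\varepsilon_k)\ge\eta^2$. So $\sum_kb_kc_k\ge(\eta^2/2)\sum_kc_k$ with conditional probability at least $\eta^2/2$. Take $\delta_0=\eta^2\delta/2$. It follows that $\Omega\le\Lambda V$ with probability at least $1-\delta$, where $\Lambda=C_\eta p^7/\delta^2$.

*Step 2: a lower bound for the Gram matrix.* Let $\tilde X=X-X^0$ and $\Gamma=E\tilde X'\tilde X$, so that $\theta'\Gamma\theta=\operatorname{tr}(K_\theta K_\theta')$. Apply Lemma A.2 with $D=X_{-p}$ and $B=\Lambda\|X\theta\|^2$. Use (13), Proposition 2.1(b), and $\det(I+N)\ge1+\operatorname{tr}N$ for $N\ge0$. On the event of Step 1 this gives $\Gamma\le e^{Cp^2}\Lambda V$.

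The rows of $\tilde X$ lie in the range of $\Gamma$, and $E\operatorname{tr}(\Gamma^+\tilde X'\tilde X)\le p$, where $\Gamma^+$ is the pseudoinverse. Hence $\tilde X'\tilde X\le(p/\delta)\Gamma$ with probability at least $1-\delta$.

The matrix $V_0=X^{0\prime}X^0+\Gamma$ is $\mathcal F_0$-measurable and almost surely positive definite. It satisfies $E\operatorname{tr}(V_0^{-1}V)\le4p$. With probability at least $1-2\delta$,
$$V_0\le2V+(2p/\delta+1)\Gamma\le HV,$$
where $H$ is nonrandom and $\log H\le C_\eta\{p^2+\log(1/\delta)\}$.

*Step 3: the martingale bound.* We use the recursion of Lai and Wei (1982). Let $W_t=V_0/H+\sum_{s\le t}x_sx_s'$ and $Z_t=\sum_{s\le t}x_su_s$. Then
$$Z_t'W_t^{-1}Z_t\le Z_{t-1}'W_{t-1}^{-1}Z_{t-1}+2u_tx_t'W_t^{-1}Z_{t-1}+u_t^2x_t'W_t^{-1}x_t.$$
The middle term has mean zero, and $x_t'W_t^{-1}x_t\le\log(\det W_t/\det W_{t-1})$. Summing and applying Jensen's inequality,
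$$E\,Z_n'W_n^{-1}Z_n\le\sigma^2E\log\det(I+HV_0^{-1}V)\le\sigma^2p\log(1+4H).$$
On the event of Step 2, $W_n\le2V$, and so $\|P_Xu\|^2\le2Z_n'W_n^{-1}Z_n$. Apply Markov's inequality and replace $\delta$ by $\delta/3$. ■
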